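# Local Maxima of the Three-Parameter Weibull Likelihood for Log-Concave and (−1/2)-Concave Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting the three-parameter Weibull distribution by maximum likelihood is a nonconcave problem, for which global optimization algorithms have been designed. Rockette, Antle and Klimko conjectured in 1974 that its likelihood equations have at most two solutions. We prove a distribution-free probabilistic form of this conjecture. If $N$ independent observations have any density $f$ with $f^{-1/2}$ convex, in particular any log-concave density, then with probability at least $1-C/N$ there are at most two solutions and at most one interior local maximum. The constant $C$ is absolute. If the population is also bounded below and has finite moments, its expected log-likelihood has at most one stationary point, which is then the global maximum over shapes at least 1. Both results rest on a new covariance inequality.

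**Key words:** Global optimization, maximum likelihood estimation, Weibull distribution, log-concavity, misspecified models.

## 1. Introduction

The three-parameter Weibull distribution is a standard model for lifetimes and strengths. It is usually chosen as an approximation, the true law of the data being unknown. As its log-likelihood is not concave, one would like to know when a local maximum can be trusted to be the only one.

Earlier work takes two directions: (i) algorithms which dispense with an answer, and (ii) study of the likelihood equations. To class (i) belongs the method of Gourdin, Hansen and Jaumard [3], who eliminate the scale and shape parameters and apply branch-and-bound to the remaining one. In class (ii), Rockette, Antle and Klimko [6] showed that a local maximum is accompanied by a saddle point, and conjectured that there are no further solutions. Tzavelas [8] gave a rule for the parity of the number of solutions, and Smith [7] developed the asymptotic theory of a consistent local maximum.

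The closest result is due to Zhang and Shaby [10]. For data drawn exactly from a generalized extreme value law, they prove that the global maximizer over a suitable range of shapes is almost surely unique in large samples. In the Weibull case this requires a true shape larger than 2, and it does not count the other local maxima. When the model is not exact, uniqueness of the best approximating parameter is an assumption of the general theory (White [9]).

In this paper we treat a nonparametric class of populations. Let $\mathcal C$ be the set of laws with a density $f$ such that $f^{-1/2}$ is convex (with value $+\infty$ where $f=0$). It contains:

- all log-concave laws, such as the normal and uniform laws and the gamma and Weibull laws with shape at least 1;
- the lognormal laws whose logarithm has variance at most 2;
- the log-logistic, Pareto and Student laws with tail index at least 1.

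We show that a complete sample of size $N$ from any law of $\mathcal C$ satisfies the conjecture of [6] with probability at least $1-C/N$ (Theorem 4). No moment condition and no bound on the parameters is needed. The constant $C$ is absolute, but it comes from a compactness argument and is not explicit. We make no claim about arbitrary samples. For laws of $\mathcal C$ which are bounded below and have finite moments, we also prove that the expected log-likelihood has at most one stationary point (Theorem 2).

Section 2 states the problem. Section 3 reduces the second order condition to a covariance inequality and proves that inequality. The uniqueness theorems follow in Section 4. Section 5 draws consequences for computation and extends Theorem 2 to right censoring.

## 2. Problem Statement

Let $P$ be a law, not concentrated at one point, with finite moments of all orders and a finite left endpoint $x_0$. For a sample, $P$ is the empirical law. We write $E$, Var and Cov for moments under $P$. For $u<x_0$, $v>0$, $w>0$ and $y=x-u$, the log-likelihood per observation of the distribution function $1-\exp(-y^w/v)$ is

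$$L(u,v,w)=\ln\frac wv-\frac1v\,Ey^w+(w-1)E\ln y .$$

We use the projections of [3, 6]. The best scale is $v=Ey^w$, which leaves

$$L^*(u,w)=\ln w-\ln Ey^w+(w-1)E\ln y-1 .$$

Put $a=1/w$ and $R=1/y$. Let $Q$ be the law with density $y^w/Ey^w$ with respect to $P$, and let $V=w^2\,\mathrm{Var}_Q\ln y$. The likelihood equations are

$$E_Q\ln y-E\ln y=a,\qquad E_QR=(1-a)ER. \tag{1}$$

Every solution thus has $w>1$. The second derivatives are given by

$$\begin{aligned}-L^*_{uu}&=(w-1)ER^2+w(w-1)E_QR^2-w^2(E_QR)^2,\\ -L^*_{uw}&=ER-E_QR-w\,\mathrm{Cov}_Q(R,\ln y)>0,\\ -L^*_{ww}&=a^2(1+V)>0 .\end{aligned}\tag{2}$$

Hence the first equation of (1) defines a decreasing function $\hat w(u)>0$, and solutions of (1) correspond to stationary points of $\Lambda(u)=L^*(u,\hat w(u))$. We call a solution a *regular maximum* if $\Lambda''<0$, i.e., if the Hessian of $L$ is negative definite.

Some condition on $P$ is needed for solutions to be maxima. If $P$ has two support points, the upper one of mass $p$, and $d$ is the logarithm of the ratio of the two values of $y$, then $\Lambda=\ln((e^d-1)/d)-pd+\text{const}$. This is strictly convex in $d$.

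## 3. Properties

In this section the unit of measurement is chosen so that $ER=1$. We set

$$\varphi=R-1-\ln R,\qquad \kappa=E\varphi,\qquad \sigma^2=\mathrm{Var}\,R,\qquad k=\sigma^2R-(R-1)^2 .$$

Note that $Ek=0$.

PROPOSITION 1. *At a solution of (1) one has $E_Q\varphi=\kappa$ and, with $c=-w^2\mathrm{Cov}_Q(R,\ln y)$,*

$$-\Lambda''=(1-a)\bigl(1+w\sigma^2+w^2\mathrm{Var}_QR\bigr)-\frac{(1+c)^2}{1+V}, \tag{3}$$

$$-\Lambda''=wE_Qk+\min_b\bigl\{(1-b)^2+w^2\mathrm{Var}_Q(R+b\ln y)\bigr\}. \tag{4}$$

*Proof.* The first claim follows by adding the equations (1). Substituting (1) and (2) in $\Lambda''=L^*_{uu}-(L^*_{uw})^2/L^*_{ww}$ gives (3). The minimum in (4) equals $1+w^2\mathrm{Var}_QR-(1+c)^2/(1+V)$, while $E_Qk=(1-a)\sigma^2-a^2-\mathrm{Var}_QR$. □

The minimum in (4) is positive when $P$ has a density. It is therefore enough to prove that $\mathrm{Cov}(y^w,\varphi)=0$ implies $\mathrm{Cov}(y^w,k)\ge0$. We work with the variable

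$$s=\frac{3y}{y+2}\in\,]0,3[\,,\qquad R=\frac{3-s}{2s},$$

and denote by $\bar h(\alpha,\beta)$ the mean of a function $h$ when $s$ is uniform on $[\alpha,\beta]$.

### 3.1. Counting Signs

The method of this subsection is the classical one of Tchebycheff systems (Karlin and Studden [4]). Recall the *cut criterion*: if two laws give $R$ the same mean and their difference has signs $+,-,+$, then the first gives the convex function $\varphi$ a mean at least as large.

Let $\mathcal F$ be the span of $1,R,\ln R$. It is the kernel of the operator $\mathcal LF=(R^2F'')'$, derivatives being taken in $R$.

PROPOSITION 2. *(i) A function of $R^2+\mathcal F$ has at most three positive zeros, counted with multiplicity.*

*Let $P$ and $P_1$ be laws of $R$ with the same means of $R$ and of $\varphi$, all moments used being finite. Then $ER^2\ge E_1R^2$ in each of the following cases, where $0<r_1\le r_2\le r_3\le r_4$:*

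*(ii) $P-P_1$ is non-positive on $]0,r_1]\cup[r_2,r_3]$ and non-negative elsewhere;*

*(iii) $P-P_1$ is non-positive on $[r_1,r_2]\cup[r_3,r_4]$ and non-negative elsewhere, $\kappa\le2$, and $\mathrm{Cov}(\sqrt y,\varphi)\le0\le\mathrm{Cov}_1(\sqrt y,\varphi)$.*

*Proof.* As $\mathcal LR^2=4R$, Rolle's theorem gives (i). For (ii), integrate against $P-P_1$ the function of $R^2+\mathcal F$ with zeros $r_1,r_2,r_3$.

For (iii), let $h=-R^{-1/2}(\varphi-\kappa)$. Then

$$\frac{\mathcal Lh}{\mathcal LR^2}=\frac{R+11-3\kappa-3\ln R}{32R^{5/2}} .$$

This ratio is positive, since $R-3\ln R>-1$. It is decreasing, since its derivative has the sign of $15\ln R-3R-61+15\kappa<0$. Thus there is a function $F\in R^2-\lambda h+\mathcal F$ with zeros $r_1,\dots,r_4$. By Rolle's theorem $\mathcal LF$ vanishes in $[r_1,r_4]$. Hence $\lambda>0$, and $\mathcal LF$ has a single zero, after which it is positive. So $F$ has no other zero and has signs $+,-,+,-,+$. It follows that $ER^2-E_1R^2\ge\lambda(Eh-E_1h)\ge0$. □

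Consider now a positive density for $s$ on an interval, with $ER=1$. If $Eh=0$, put $T_h(b)=E[h\,;s>b]$. By Fubini's theorem,

$$\mathrm{Cov}(g,h)=\int T_h(s)\,g'(s)\,ds. \tag{5}$$

The function $\varphi-\kappa$ has two zeros $z_-<1<z_+$ in $s$, and signs $+,-,+$. Hence $H=T_{\varphi-\kappa}$ has at most one zero inside the support. Such a zero lies in $]z_-,z_+[$, and $H$ passes there from negative to positive values. Suppose that $g_1'>0$, that $g_2$ is not constant on the support, and that $g_2'/g_1'$ is non-negative and non-decreasing. Then (5) gives

$$\mathrm{Cov}(g_1,\varphi)>0\ \Longrightarrow\ \mathrm{Cov}(g_2,\varphi)>0. \tag{6}$$

PROPOSITION 3. *If $s$ is uniform on a subinterval of $]0,3[$ and $ER=1$, then $\kappa<2$ and $\mathrm{Cov}(\sqrt y,\varphi)>0$.*

*Proof.* The interval contains 1, so $\kappa=E\ln y\le\overline{\ln y}(1,3)=\frac32\ln3<2$.

Let $1+d$ be its midpoint and $l\le3/2$ its half-length. As $E(1/s)=1$, we have $1+d=l\coth l$. Lambert's continued fraction gives $d=l^2/(3+r)$ and $r=l^2/(5+r')$ with $0<r'\le l^2/7<r$. Hence $r/d=(3+r)/(5+r')\ge3/5$, i.e., $l^2\ge3d+3d^2/5$.

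Let $\tilde\varphi=s^2/2+s+4\ln s+6/s$. The derivative of $4\varphi-\tilde\varphi$ in $s$ is $(s-1)^2/(3-s)\ge0$. Direct integration gives

$$\mathrm{Var}\,s=\frac{l^2}3,\qquad \mathrm{Cov}\Bigl(s,\frac{s^2}2\Bigr)=\frac{(1+d)l^2}3,\qquad \mathrm{Cov}(s,\ln s)=\frac{l^2-d-d^2}2,$$

$$\mathrm{Cov}(s,1/s)=\mathrm{Cov}(\ln s,1/s)=-d,\qquad \mathrm{Var}\ln s=l^2-2d-d^2,$$

$$\mathrm{Cov}(\ln s,s^2/2)=l^2/9+(1+d)(l^2-d-d^2)/3 .$$

Therefore, for $g_1=2s+\ln s$,

$$4\,\mathrm{Cov}(g_1,\varphi)\ge\mathrm{Cov}(g_1,\tilde\varphi)=\Bigl(\frac{185}{18}+d\Bigr)\Bigl(l^2-3d-\frac35d^2\Bigr)+\frac4{15}d^3>0 .$$

For $g_2=\sqrt y$, the ratio $g_2'/g_1'$ is proportional to $s^{1/2}(3-s)^{-3/2}/(1+2s)$. Its derivative has the sign of $3-4s+8s^2>0$, so (6) applies. □

### 3.2. An Inequality on Rectangles

For two points $s,s'$, with corresponding values $R,R'$, define

$$\Psi(s,s')=RR'(R-R')-3(R-R')+2\ln(R/R') .$$

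PROPOSITION 4. *If $0<s_1<s_2<s_3<3$, then $\int_{s_1}^{s_2}\int_{s_2}^{s_3}\Psi(s,s')\,ds'\,ds\ge0$.*

*Proof.* Let $\langle\cdot\rangle$ denote the mean when $s=\sum\theta_is_i$, with $\theta$ uniform on the simplex. Write $\Pi(\tau)=\prod(\tau+s_i)=\tau^3+e\tau^2+q\tau+p$. The Hermite–Genocchi formula gives

$$\bar h(s_2,s_3)-\bar h(s_1,s_2)=\tfrac12(s_3-s_1)\langle h'\rangle,\qquad \langle(s+\tau)^{-3}\rangle=1/\Pi(\tau).$$

Put $A=\langle s^{-3}\rangle=1/p$, $U=\langle(3-s)^{-1}\rangle$ and

$$X=\langle s^{-1}\rangle=2\int_0^\infty\frac{\tau\,d\tau}{\Pi},\qquad Y=\langle s^{-2}\rangle=2\int_0^\infty\frac{d\tau}{\Pi}.$$

The means of $1/s$ on $[s_1,s_2]$ and $[s_2,s_3]$ are $(X+s_3Y)/2$ and $(X+s_1Y)/2$. Substituting $R=3/(2s)-1/2$, we find that the mean of $\Psi$ on the rectangle is $(s_3-s_1)J/16$, where

$$J=27AX-18A-33Y+16X+16U .$$

*Reduction to a surface.* Let $\mathcal D_1=\sum s_i(3-s_i)\,\partial/\partial s_i$ and $\mathcal D_2=\sum(3-s_i)\,\partial/\partial s_i$. Then

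$$\mathcal D_1\langle h\rangle=\langle s(3-s)h'-3sh\rangle+e\langle h\rangle,\qquad \mathcal D_2\langle h\rangle=\langle(3-s)h'\rangle .$$

The first identity is checked on $h=(s+\tau)^{-3}$, and extends to $X,Y,U$ by integration in $\tau$. Thus:

- $\mathcal D_1+6-e$ maps $X,Y,A,U$ to $3X-2,\ -X,\ -3A,\ 2$;
- $\mathcal D_2-1$ maps them to $-3Y,\ Y-6A,\ 2A-3qA^2,\ 0$.

With $W=\prod s_i^{2/3}(3-s_i)^{1/3}$ and $G=WJ$, we obtain

$$\mathcal D_1G=27WAX\,(e+3p-6),\qquad \mathcal D_2G=-27WA^2S+\frac23\,G\sum\frac{3-s_i}{s_i}, \tag{7}$$

where $S=3(q-p)X+3p(1+p)Y-2q-6p$. We show below that

$$S\ge0\quad\text{whenever}\quad e+3p=6. \tag{8}$$

Assume this for the moment. In the variable $y$, consider the triples $\lambda(y_i+\tau)$ with $\lambda>0$ and $\tau\ge0$. The flow of $\mathcal D_1$ increases $\lambda$ only, and along it $e+3p$ increases from 0 to 90. By (7), the minimum $\Gamma(\tau)$ of $G$ over $\lambda$ is reached where $e+3p=6$. The function $\Gamma$ is continuous. When $\tau\to\infty$ the minimizing triple tends to $s=(1,1,1)$, so $\Gamma\to0$.

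If $G$ were negative at the given triple, it would therefore reach a negative minimum on this family. At that minimum $\mathcal D_2G<0$, by (7) and (8). But the forward flow of $\mathcal D_2$ dilates $y+2$ and so remains in the family, a contradiction.

*Proof of (8).* We allow any positive $s_i$. The constraint forces $p\le1$. For fixed $p$, the admissible values of $q$ form a compact interval, at whose endpoints $\Pi$ has a multiple root. Now

$$S=6\int_0^\infty\Bigl(1-\frac n\Pi\Bigr)d\tau-2q-6p,\qquad n=\tau^3+e\tau^2+p\tau-p^2,$$

so that $\partial^2S/\partial q^2=-12\int_0^\infty\tau^2n\,\Pi^{-3}d\tau$. Since $\int_0^\infty(\tau^3/\Pi^2)'d\tau=0$, we may replace $n$ in this last integral by

$$n+\frac p3(3\Pi-2\tau\Pi')=(1-p)\tau^3+e\Bigl(1-\frac p3\Bigr)\tau^2+p\Bigl(1+\frac q3\Bigr)\tau\ge0 .$$

Thus $S$ is concave in $q$, and it suffices to treat the triples $(b,b,t)$ with $0<b<3$ and $t=(6-2b)/(1+3b^2)$. If $b=1$, then $S=0$. Otherwise

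$$X=\frac{2\bigl(b-t-t\ln(b/t)\bigr)}{(b-t)^2},\qquad Y=\frac{2\bigl(\ln(b/t)-1+t/b\bigr)}{(b-t)^2},$$

and $S=2bt^2(1+3b^2)\,\Theta(b)/(b-t)$, where

$$\Theta(b)=\ln\frac{b(1+3b^2)}{6-2b}+\frac3{3-b}+\frac{3(1+b)}{1+3b^2}-\frac34(b^2+b+2).$$

One has $\Theta(1)=0$ and, on $]0,3[$,

$$\Theta'(b)=\frac{9(b-1)^4\,(4+25b+40b^2+9b^3-6b^4)}{4b(3-b)^2(1+3b^2)^2}\ge0 .$$

So $\Theta(b)$ and $b-t$ both have the sign of $b-1$, which proves (8). □

Suppose now that the law of $y>0$ is in $\mathcal C$, with $ER^2$ and $E|\ln R|$ finite. For the rest of this section $f$ denotes the density of $s$. If $f_y$ is that of $y$, then $f^{-1/2}$ is a multiple of $(3-s)f_y^{-1/2}(2s/(3-s))$, hence is convex. Thus $f$ is bounded and unimodal, and $1/f$ is convex. Let $M$ be a mode of $f$, possibly an endpoint of the support.

The mean of $\Psi(s,s')$ over $s$ is the value of $k+2(\varphi-\kappa)$ at $s'$. As $\Psi$ is antisymmetric,

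$$D(b):=T_k(b)+2H(b)=\iint_{s<b<s'}\Psi(s,s')f(s)f(s')\,ds\,ds'. \tag{9}$$

PROPOSITION 5. *One has $D(M)\ge0$, and $\int_b^MD(s)\,ds\ge0$ for all $b<M$.*

*Proof.* On each side of $M$, the density is a mixture of uniform densities on intervals ending at $M$ (Khinchin's representation). Proposition 4 then gives $D(M)\ge0$.

For the second claim, dominated convergence allows us to assume that the support is compact in $]0,3[$ and contains $b$ in its interior. Let $g(s)=\min(M,\max(b,s))$, and consider the closed plane curve $\gamma(s)=f(s)\,(1,g(s))$. Then

$$2\int_b^MD=\iint\Psi(s,s')\det(\gamma(s),\gamma(s'))\,ds\,ds' .$$

Write $d\gamma=\mathbf n\,d\mu$, with $\mathbf n$ a unit vector and $\mu$ a finite positive measure. The direction of $\mathbf n$ is $(1,b)$ before $b$ and $-(1,M)$ from $M$ on. In between its slope is $s+f/f'\in\,]b,+\infty]$. This is the point where the tangent to the convex non-increasing function $1/f$ meets the axis, so it is non-decreasing. Thus $\mathbf n$ turns counterclockwise, by less than $2\pi$ in all.

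Let $\Omega(s,s')=\int_1^s\int_1^{s'}\Psi$. Integration by parts turns the double integral into $\iint\Omega\,\det(\mathbf n,\mathbf n')\,d\mu\,d\mu'$. For three points put

$$I=\Omega(s_1,s_2)+\Omega(s_2,s_3)+\Omega(s_3,s_1),$$

$$\Delta=\det(\mathbf n_1,\mathbf n_2)+\det(\mathbf n_2,\mathbf n_3)+\det(\mathbf n_3,\mathbf n_1).$$

Both functions are alternating. When $s_1<s_2<s_3$, $I$ is the integral of Proposition 4 and $\Delta$ is twice the area of a positively oriented triangle. Hence $I\Delta\ge0$ everywhere. As $\int\mathbf n\,d\mu=0$,

$$0\le\iiint I\Delta\,d\mu^{\otimes3}=3\Bigl(\int d\mu\Bigr)\iint\Omega\,\det(\mathbf n,\mathbf n')\,d\mu\,d\mu'.\qquad\square$$

### 3.3. The Covariance Inequality

THEOREM 1. *Let $y>0$ have a law in $\mathcal C$, with $ER=1$ and $ER^2<\infty$. Let $g$ be a non-decreasing convex function of $y$ with $E(1+|g|)(1+|\ln y|)<\infty$. If $\mathrm{Cov}(g,\varphi)=0$, then $\mathrm{Cov}(g,k)\ge0$.*

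*Proof.* We may assume $g$ is not constant on the support. Note that $g$ is also convex in $s$ and in $\sqrt y$. By (5), $H$ has an interior zero $b\in\,]z_-,z_+[$, and there $D(b)=T_k(b)$. By (6), $\mathrm{Cov}(\sqrt y,\varphi)\le0$.

*Step 1: it suffices that $D(b)\ge0$.* Since $T_{1-R}(b)>0$, we can then choose $\nu\ge0$ and $\lambda$ such that

$$\tilde k=k-\nu(1-R)-\lambda(\varphi-\kappa)$$

satisfies $T_{\tilde k}(b)=0$ and vanishes at $b$. It has a further zero on each side of $b$. By Proposition 2(i) its signs are $-,+,-,+$ as $s$ increases, so $T_{\tilde k}\ge0$. Hence $\mathrm{Cov}(g,k)=\mathrm{Cov}(g,\tilde k)+\nu\,\mathrm{Cov}(g,1-R)\ge0$.

*Step 2: the case $b\le M$.* Suppose $D\ge0$ to the right of $M$. As $g'$ is non-negative and non-decreasing, Proposition 5 gives $\mathrm{Cov}(g,k)=\int Dg'\,ds\ge0$.

Suppose instead that $D$ is negative somewhere to the right of $M$. If also $D(b)<0$, then, as $D(M)\ge0$, the function $k+2(\varphi-\kappa)=-D'/f$ takes successively the signs $+,-,+,-$. It is negative near $s=0$, so it has four zeros, contrary to Proposition 2(i). Thus $D(b)\ge0$.

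*Step 3: the case $b>M$.* We prove that $D(b)\ge0$. Let $P_-$ and $P_+$ be the laws conditioned on $s<b$ and $s>b$. Both give $\varphi$ the mean $\kappa$, and $P_+$ is a mixture of uniform laws on intervals $[b,x]$.

Let $\Phi$ be a primitive of $\varphi-\kappa$ in $s$. It increases from $-\infty$ on $]0,z_-]$, decreases on $[z_-,z_+]$ and increases on $[z_+,3]$. The mixture representation shows that $\Phi(3)\ge\Phi(b)$. So each $\beta\in[b,z_+]$ determines points $\alpha_\beta<z_-$ and $\omega_\beta\ge z_+$, continuous in $\beta$, with $\Phi(\alpha_\beta)=\Phi(\beta)=\Phi(\omega_\beta)$. We distinguish two cases.

**(a)** $\bar R(\alpha_b,\omega_b)\ge1$. Choose $\alpha'<b<\omega'\le3$ with $\bar R(\alpha',b)=E_-R$ and $\bar R(b,\omega')=E_+R$. Spread the masses $P(s<b)$ and $P(s>b)$ uniformly over these two intervals, and call the resulting heights $h_-$ and $h_+$. As $f$ is non-increasing after $b$, equality of the means forces $h_+\le f(b)$. The cut criterion gives $\bar\varphi(b,\omega')\le\kappa$, i.e., $\omega'\le\omega_b$.

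We claim that $\bar\varphi(\alpha',b)\le\kappa$. Otherwise $\alpha'<\alpha_b$. Moreover $h_->f(b)$, since for $h_-\le f(b)$ unimodality would make the cut criterion apply to $P_-$. The two-step density is then non-increasing and gives $R$ the mean 1. Hence $\bar R(\alpha',\omega')\le1$, contradicting $\bar R(\alpha',\omega')>\bar R(\alpha_b,\omega_b)\ge1$.

For $x\le\alpha'$, let $P_1$ be the mixture of the uniform law on $[x,b]$ and the point mass at $b$ for which $E_1R=E_-R$. For $x=\alpha'$ we have $E_1\varphi\le\kappa$. When $x\to0$, the weight of the uniform law tends to 0 and $E_1\varphi\to E_-R-1-\ln R(b)>\kappa$. We may thus fix $x$ so that $E_1\varphi=\kappa$.

By unimodality, Proposition 2(ii) applies, and $E_-R^2\ge E_1R^2$. The mean of $\Psi(s,\cdot)$ under $P_+$ belongs to $(E_+R)R^2+\mathcal F$. So the mean of $\Psi$ under $P_-\otimes P_+$ is at least its mean under $P_1\otimes P_+$. The latter is non-negative by Proposition 4 and continuity. By (9), $D(b)\ge0$.

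**(b)** $\bar R(\alpha_b,\omega_b)<1$. We first note that $\bar R(\alpha_{z_+},z_+)>1$. If not, extend this interval to the left until the mean of $R$ is 1. The mean $\kappa'$ of $\varphi$ is then at least $\kappa=\varphi(z_+)$. So $\varphi-\kappa'$ has signs $+,-$ on the interval, contrary to Proposition 3.

Hence there is a $\beta\in\,]b,z_+[$ with $\bar R(\alpha_\beta,\omega_\beta)=1$. Write $\omega=\omega_\beta$, and let $\sigma_1^2$ be the variance of $R$ under the uniform law on $[\alpha_\beta,\omega]$. Unimodality and Propositions 2(iii) and 3 give $\kappa<2$ and $\sigma^2\ge\sigma_1^2$. Applying (9) and Proposition 4 to this uniform law at the point $\beta$, we get

$$\int_\beta^\omega k\,ds\ \ge\ \int_\beta^\omega\bigl(\sigma_1^2R-(R-1)^2\bigr)ds\ \ge\ 0. \tag{10}$$

Let $R_->1>R_+$ be the values of $R$ at $z_-$ and $z_+$. Since $\varphi(1/R)<\varphi(R)$ for $R>1$, we have $R_-R_+<1$. Apply Proposition 2(iii) to the law on $\{R_+,R_-\}$ with mean 1. It gives

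$$\sigma^2\ge(R_--1)(1-R_+)>(R_--1)^2/R_- ,$$

so $k$ is positive at $z_-$.

Suppose first that $k\ge0$ at $z_+$, i.e., $\sigma^2\ge\rho:=(1-R_+)^2/R_+$. The function

$$\rho R-(R-1)^2+(1+R_+)(\varphi-\kappa)$$

vanishes at $R_+$, is positive at $R_-$, and has derivative $-(R-R_+)(2R-1-1/R_+)/R$. It is therefore non-negative for $R\le R_-$, and $E_+k\ge0$.

Suppose next that $k<0$ at $z_+$. Choose $\lambda$ so that $k_\lambda=k-\lambda(\varphi-\kappa)$ vanishes at $\omega$. Its three zeros in $s$ satisfy $t_1<z_-<t_2<z_+<\omega$, and its signs are $-,+,-,+$. By (10), $\int_\beta^\omega k_\lambda\,ds\ge0$. Hence $\beta<t_2$, and so $\int_b^\omega k_\lambda\,ds\ge0$. The minimum of $\int_b^xk_\lambda\,ds$ over $x\ge b$ is reached at $b$ or at $\omega$, so it is non-negative. Again $E_+k\ge0$, i.e., $D(b)\ge0$. □

We also need the limiting form for an infinite shape parameter.

PROPOSITION 6. *Let $X$ have a law in $\mathcal C$, with $EX=0$, $E(1+e^X)|X|^3<\infty$ and $\mathrm{Cov}(e^X,X^2)=0$. Then $\mathrm{Cov}\bigl(e^X,\frac23X^3-E(X^2)X\bigr)\ge0$.*

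*Proof.* The function $E[X^2-EX^2;X>b]$ changes sign once, at some $b_0$. By (5),

$$\mathrm{Cov}(X,X^2)<0<\mathrm{Cov}((X-b_0)_+,X^2).$$

Condition on $|X|\le T$, let $\tilde X$ be the centred conditioned variable, and take $y$ proportional to $1+aX$. When $a\to0$, the functions $\varphi/a^2$ and $(k+2\varphi)/a^3$ converge uniformly, up to additive constants, to $\tilde X^2/2$ and $\frac23\tilde X^3-E(\tilde X^2)\tilde X$.

Let $T\to\infty$, with $a\to0$ fast enough. Then $\mathrm{Cov}(e^X,\varphi/a^2)\to0$. Adding to $e^X$ a vanishing non-negative multiple of $X$ or of $(X-b_0)_+$ makes this covariance exactly zero. Apply Theorem 1 and pass to the limit. □

## 4. Uniqueness of the Local Maximum

We treat in turn the population, samples close to $\mathcal C$, and random samples. As in [3], let $L^{**}(u)=\max_{w\ge1}L^*(u,w)$.

### 4.1. The Expected Log-Likelihood

THEOREM 2. *Let $P\in\mathcal C$ have finite moments of all orders and a finite left endpoint $x_0$. Then (1) has at most one solution. If it exists, it is a regular maximum and the unique global maximum of $L$ over $u<x_0$, $v>0$, $w\ge1$. Otherwise $L^{**}$ is strictly monotone.*

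*Proof.* By Proposition 1 and Theorem 1 with $g=y^w$, every solution is a regular maximum. The function $L^{**}$ is of class $C^1$. It equals $\Lambda$ where $\hat w>1$, and elsewhere has the positive derivative $1/Ey$. So all its stationary points are strict local maxima. Two of them would enclose a local minimum. Hence there is at most one, and $L^{**}$ is strictly monotone on each side of it. □

### 4.2. Samples Close to the Class

The distance between two laws is here the supremum distance between their distribution functions. The next result is deterministic, and it allows a small fraction of arbitrary outliers.

THEOREM 3. *For each $\eta>0$ there is a $\delta>0$ with the following property. If the empirical law of a sample is within $\delta$ of a law of $\mathcal C$, then (1) has at most one solution with $w\ge1+\eta$, and such a solution is a regular maximum.*

*Proof.* The set $\{\hat w\ge1+\eta\}$ is an interval, so it suffices to prove regularity. Suppose there is a sequence of samples, at distances from $\mathcal C$ tending to 0, having solutions with $w\ge1+\eta$ and $\Lambda''\ge0$. Constants below depend only on $\eta$.

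*Rescaling.* Take $ER=1$ and $X=w\ln y$, and write $Z=dQ/dP=e^{X-\mu}$. Jensen's inequality gives $\mu\ge EX\ge0$ and $1-a=e^{-a\mu}EZ^{1-a}\le e^{-a\mu}$. So $\mu$ is bounded. Define

$$r=\frac{e^{-aX}-1}a,\qquad\psi=-\int_0^Xr,\qquad\chi=-2\int_0^Xr^2,$$

with $r=-X$ if $a=0$. Then $R=1+ar$, $\varphi=a^2\psi$, $X=a\psi-r$ and $r^2=2\psi+a\chi$. Relations (1) and (4) become

$$EZ=1,\qquad Er=0,\qquad EZr=-1,\qquad EZ\psi=E\psi, \tag{11}$$

$$E\bigl[(1-Z)\chi-r^2\bigr]+\min_\beta\bigl\{\beta^2+\mathrm{Var}_Q(\psi+\beta X)\bigr\}\le0, \tag{12}$$

the left-hand side of (12) being $-w^2\Lambda''$.

*Uniform integrability.* The Cauchy–Schwarz inequality gives $|\chi|\ge2\psi^2/|X|$. For $X\le0$ we have $\psi\ge X^2/2$, hence $\chi\ge|X|\psi$. For $X\ge0$ we have $\psi\ge X|r|/2$, hence

$$-\chi\ge|r|\psi\ge\tfrac12\min(X,1/a)\,\psi,\qquad r^2\le2\psi .$$

As $1-a$ is bounded away from 0, it follows that

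$$(1-Z)\chi-r^2\ge c_1(1+Z)|\chi|-c_2,\qquad c_1>0. \tag{13}$$

By (12), $E(1+Z)|\chi|$ is bounded. Along a subsequence, $a$, $\mu$ and the law of $X$ converge. The variables $Z$ and $(1+Z)r$ are uniformly integrable. So is $(1+Z)\psi$ on $\{X\le0\}$, and also on $\{X\ge0\}$ if $a\to0$.

If $a$ has a positive limit, then $Z|rX|$ is bounded for $X\le0$ and at most $ZX/a$ for $X\ge0$. Thus $c=-\mathrm{Cov}_Q(r,X)$ is bounded. By (3), $(1-a)(1+V)\le(1+c)^2$, so $E_QX^2$ is bounded. As $\psi\le X/a$ for $X\ge0$, the variable $(1+Z)\psi$ is again uniformly integrable.

*Passage to the limit.* The limit law satisfies (11). By (13) and Fatou's lemma it also satisfies (12) and $E(1+Z)|\chi|<\infty$. By (11) it is not a point mass.

The variable $(e^{aX}-1)/a$ is an affine function of the observation. Its limit law is therefore a weak limit of laws of $\mathcal C$. Borell [1, 2] has shown that such a limit is a point mass or belongs to $\mathcal C$: these laws are the $(-1)$-concave probability measures on the line, which form a weakly closed set.

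The first term of (12) is then non-negative, by Theorem 1 if the limit of $a$ is positive and by Proposition 6 if it is zero. The second term is positive, as the limit law has a density. This contradicts (12). □

### 4.3. Random Samples

It remains to examine shapes close to 1, where the smallest observation creates a saddle point.

THEOREM 4. *There is an absolute constant $C$ such that, for every $N\ge2$ and every law of $\mathcal C$, a sample of $N$ independent observations has the following properties with probability at least $1-C/N$:*

*(i) the likelihood equations have at most two solutions;*

*(ii) if there are two, the one with the smaller $u$ is a regular maximum;*

*(iii) the solution with the largest $u$, if any, is not a local maximum.*

*In particular, $L$ then has at most one local maximum in $u<\min x_j$, $v>0$, $w>0$.*

*Proof.* Order the sample as $x_1<\dots<x_N$ and put $t=x_1-u$. For small $t$ one has $\hat w<1$, so $\Lambda$ increases with $u$. This gives (iii) once the solutions are finite in number. We prove that, with the stated probability,

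$$\text{if a solution }t_*\text{ has }\Lambda''\ge0,\text{ there is no solution with }t<t_*. \tag{14}$$

This gives (ii). It also gives (i): among three solutions, the two with larger $t$ would be regular maxima, and a minimum between them would violate (14).

We shall choose $\eta\le1$ small, then $K$ large, and assume $N$ large; small $N$ are covered by the final constant. Below, $c$ and $C$ are positive constants independent of $\eta$, $K$, $N$ and the population.

*Step 1: the event.* Let $F$ be the distribution function of the population and $\Delta_j=F(x_{j+1})-F(x_1)$. We require that the empirical law be within $\min(\delta,1/8)$ of the population, with $\delta$ from Theorem 3, and that

$$\Delta_1\ge\frac K{N^2},\qquad\Delta_j\ge\frac j{6N}\,N^{-1/j}\quad(2\le j<N).$$

The first requirement fails with probability at most $2\exp(-2N\min(\delta,1/8)^2)$, by the Dvoretzky–Kiefer–Wolfowitz inequality [5]. Since $\Pr(\Delta_j\le r)\le(Nr)^j/j!$, the others fail with probability at most $(K+1)/N$. We work on this event. By Theorem 3, a solution $t_*$ as in (14) has $w<1+\eta$.

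*Step 2: bounds at $t_*$.* Choose now the unit so that $Ey^w=1$ at $t_*$, and put $m=E(1/y)$. With $Z=y^w$, equation (1) gives $E(Z-1)\ln Z=1$, and the integrand is non-negative. So at least three quarters of the $y_j$ exceed $e^{-5}$. Hence

$$c\le(1-a)m=Ey^{w-1}\le1,\qquad m\ge c/\eta,\qquad t_*\le1/m .$$

By (4), $E_Qk\le0$. In the present unit this reads $(1-a)Ey^{-2}\le Ey^{w-2}+am^2$. As $Ey^{w-2}\le m+1$, we obtain

$$Ey^{-2}\le Cm^3. \tag{15}$$

Let $\xi$ be the population median. At least $3/8$ of the observations lie below it, so $\xi-x_1\ge e^{-5}-t_*\ge c$ for small $\eta$.

Let $f=F'$. The function $\sqrt{f\circ F^{-1}}$ is concave, its derivative being $-(f^{-1/2})'\circ F^{-1}$. Thus $f(x)\le4f(x')$ for $x\le x'\le\xi$, and so $f(x)(\xi-x)\le2$. According as $x_{j+1}-x_1$ exceeds $(\xi-x_1)/2$ or not, we get in both cases

$$x_{j+1}-x_1\ge(\xi-x_1)\Delta_j/4\ge c\,\Delta_j .$$

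The contribution of $x_2$ to $m$ is therefore at most $CN/K$. For $j\ge2$, that of $x_{j+1}$ is at most $CN^{1/j}/j$, and these terms sum to at most $C\sqrt N$.

*Step 3: the smallest observation dominates.* By (15) and the Cauchy–Schwarz inequality, any $J$ observations contribute at most $C(Jm^3/N)^{1/2}$ to $m$.

Suppose $x_1$ and $x_2$ together contribute less than $m/2$. Then $m\le C\sqrt N$, and $J=\lceil Nm^{-3/2}\rceil\ge\ln N$. Separating the first $J$ observations from the others gives $m\le Cm^{3/4}+C(1+\ln m)$. For small $\eta$ this contradicts $m\ge c/\eta$.

So they contribute at least $m/2$, and the bound with $J=2$ gives $m\ge cN$. Write

$$Ntm=1+\varepsilon(t),\qquad\varepsilon(t)=\sum_{j\ge2}t/y_j .$$

We conclude that $t_*\le C/N^2$, that $w\le1+C/N$ at $t_*$, and that $\varepsilon(t)\le\varepsilon(t_*)\le C/K+C/\sqrt N$ for $t\le t_*$.

*Step 4: there is no earlier solution.* Keep the unit fixed, let $w=\hat w$ vary with $t$, and consider the interval $I=\{t\le t_*:w\ge1\}$. We have

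$$\frac{d\Lambda}{dt}=m\,(w-1-B),\qquad B=\frac{Nt\,G_1}{1+\varepsilon},\qquad G_1=\frac{w\,Ey^{w-1}}{Ey^w}.$$

Let $\partial=t\,d/dt$. At $t_*$ we have $w-1=B$ and $\partial w\ge\partial B$. It suffices to show that $\partial w>\partial B$ on the rest of $I$. From (2),

$$\partial w=\frac{w^2}{1+V}\cdot\frac{1+\varepsilon-NtG_2}N,\qquad G_2=E_QR+w\,\mathrm{Cov}_Q(R,\ln y). \tag{16}$$

On $I$ we have $y_j\le N$ and $y_j^{w-1}\le C$. The means $Ey^w$ and $Ey^{w-1}$ lie in $[c,C]$, and $V\le C\ln^2N$. The first equation of (1) bounds $E|\ln y|$ and $E_Q|\ln y|$, hence also $G_2$. Moreover $E(t/y)\le2/N$ and $|\partial\varepsilon|,|\partial^2\varepsilon|\le\varepsilon$. It follows that

$$\frac c{N\ln^2N}\le\partial w\le\frac CN,\qquad\partial\ln G_1=O(1/N),\qquad0<\partial B\le CNt .$$

Thus $\partial w>\partial B$ for $t\le N^{-3}$.

For $t\in I$ with $t\ge N^{-3}$, all $|\ln y_j|$ are at most $3\ln N$. The quantities $G_1,G_2,V$ are polynomials in $w$, $1/Ey^w$ and the means $Ey^{w-i}(\ln y)^l$, with $i\le1$ and $l\le2$. Each of these means has $\partial$-derivative $O(N^{-1}\ln^CN)$, because differentiation introduces a factor $\partial w$ or $t/y$. By (16),

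$$\partial\ln(\partial w)=O(\varepsilon)+o(1)$$

uniformly as $N\to\infty$. In particular $\partial^2w=O(1/N)$, so the second $\partial$-derivatives of the means are also $O(N^{-1}\ln^CN)$. From $\partial B=B\bigl(1-\partial\varepsilon/(1+\varepsilon)+\partial\ln G_1\bigr)$ we get

$$\partial\ln(\partial B)=1+O(\varepsilon)+o(1).$$

For $K$ and $N$ large, the ratio $\partial w/\partial B$ is thus strictly decreasing in $t$ on this range. As it is at least 1 at $t_*$, it exceeds 1 before $t_*$. This proves (14). □

## 5. Consequences and Extension to Right Censoring

Consider the problem solved in [3], i.e., maximization of $L^{**}$ over $0\le u\le\min x_j$ for positive data. On the event of Theorem 4, any interior local maximum is the only one. Once a local method has found it, the global optimum is obtained by comparing three values: its own, the value at $u=0$, and the value at the corner $u=\min x_j$, $w=1$.

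Theorem 2 extends to type I right censoring at a single time $X_0$ inside the support. Let $P\in\mathcal C$ be the law of the uncensored observations. Let $Q$ be the law of $\min(x,X_0)$, weighted by $y^w$ and normalized. For the expected log-likelihood per failure, formulas (1)–(4) are unchanged. The law $Q$ is now the sum of a multiple of $y^wP$ and an atom at $y_0=X_0-u$.

At a solution, in the unit where $ER=1$, we have $y_0>1$ and $E_Q\varphi=\kappa$. This forces $\varphi(y_0)>\kappa$, since otherwise $\varphi-\kappa$ would have signs $+,-$ and $E_Q\varphi<\kappa$. Hence $\mathrm{Cov}(y^w,\varphi)<0$. For small $\epsilon$ there is thus a $\lambda>0$ such that $g=y^w+\lambda(y-y_0+\epsilon)_+$ satisfies the hypothesis of Theorem 1. When $\epsilon\to0$, the normalized measure $gP$ tends to $Q$. So $E_Qk\ge0$, and the proof of Theorem 2 applies. Theorems 3 and 4 have been proved for complete samples only.

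To sum up, competing interior maxima do not occur in the expected log-likelihood of the populations of Theorem 2. In a complete sample of size $N$ from any law of $\mathcal C$, Weibull or not, they occur with probability at most $C/N$.

## References

1. Borell, C. (1974), Convex Measures on Locally Convex Spaces, *Arkiv för Matematik* **12**, 239–252.
2. Borell, C. (1975), Convex Set Functions in $d$-Space, *Periodica Mathematica Hungarica* **6**, 111–136.
3. Gourdin, É., Hansen, P. and Jaumard, B. (1994), Finding Maximum Likelihood Estimators for the Three-Parameter Weibull Distribution, *Journal of Global Optimization* **5**, 373–397.
4. Karlin, S. and Studden, W.J. (1966), *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York.
5. Massart, P. (1990), The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality, *Annals of Probability* **18**, 1269–1283.
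6. Rockette, H., Antle, C. and Klimko, L.A. (1974), Maximum Likelihood Estimation with the Weibull Model, *Journal of the American Statistical Association* **69**, 246–249.
7. Smith, R.L. (1985), Maximum Likelihood Estimation in a Class of Nonregular Cases, *Biometrika* **72**, 67–90.
8. Tzavelas, G. (2012), A Study of the Number of Solutions of the System of the Log-Likelihood Equations for the 3-Parameter Weibull Distribution, *Applications of Mathematics* **57**, 531–542.
9. White, H. (1982), Maximum Likelihood Estimation of Misspecified Models, *Econometrica* **50**, 1–25.
10. Zhang, L. and Shaby, B.A. (2022), Uniqueness and Global Optimality of the Maximum Likelihood Estimator for the Generalized Extreme Value Distribution, *Biometrika* **109**, 853–864 (arXiv:2008.06400).
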